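# Limits of Validation in Kernel Ridge Fréchet Regression for Tree-Valued Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Seo, Kim and Kim (2026) combine labeled-only and pooled kernel ridge Fréchet fits by validation, and leave open whether the result satisfies an oracle inequality. We show that for phylogenetic tree responses, no procedure satisfies the usual oracle inequality in squared distance to the regression function. Under their source condition with exponent $a>1$, we exhibit two independently tuned rank-one fits such that competing with the better one, even up to a constant factor, requires a remainder of order at least $n^{-a/(a+1)}/\log^5 n$. For bounded four-taxon responses, the remainder $n^{-a/(a+1)}$ is attained by ignoring both fits. We then solve the distribution-free problem. For bounded responses on $k\ge4$ taxa and $M$ bounded candidates, the best of which has risk at most $\rho\le1$, the minimax risk is of order
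$$\rho^{\,2^{k-3}/(2^{k-2}-1)}+\min\{1,(\log M)/n\},$$
with constants depending only on $k$. Contracting short edges before validating attains this rate. Ordinary validation guarantees only the exponent $1/2$.

## 1 Introduction

Fréchet regression (Petersen and Müller, 2019) estimates the conditional barycenter $m_\oplus$ of a metric-space response. Its theory usually concerns the distance from a fit to $m_\oplus$, while tuning uses the distance from a fit to held-out responses. Seo et al. (2026) meet this difference when they interpolate between a labeled-only kernel ridge fit (KRFR) and its semi-supervised version (SS-KRFR). They bound the risk of the resulting prediction hybrid (PH) by that of the *worse* endpoint. They list oracle guarantees for independently tuned endpoints as an open problem.

For real responses, validation and aggregation compete with the best of $M$ predictors at cost $(\log M)/n$ (Györfi et al., 2002; Tsybakov, 2003; Bunea et al., 2007). The same validation argument covers bounded log-Euclidean matrices and univariate Wasserstein responses, two of the three response types in Seo et al. (2026). We study the third, the tree space of Billera, Holmes and Vogtmann (2001), or BHV space.

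Work on Fréchet model averaging treats distributional responses (Yan et al., 2023) or prediction loss (Kurisu and Otsu, 2025). Related lower bounds embed a line in the response space (Im and Kurisu, 2026) or use nearly non-unique means (Hundrieser et al., 2024). Neither mechanism applies here, since validation works on a line and tree barycenters are unique. Our obstruction comes from two known phenomena: barycenters stick to unresolved trees (Hotz et al., 2013; Barden et al., 2018), and they violate the tower rule (Sturm, 2002; McCormack and Hoff, 2022).

The closest statistical precedent is Juditsky and Nemirovski (2002), who showed that testing the positivity of a smooth function is nearly as hard as estimating it. We use the moment-matching method of Lepski et al. (1999), with an atom at zero as in Wu and Yang (2019). Selection requires more than a hard test. Under each hypothesis, the regression function must be close to a specified fit, with arbitrarily small relative error.

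### 1.1 Contribution

- **Selection under the source condition.** Choosing between a KRFR fit and an SS-KRFR fit can cost a nonparametric remainder, whatever the number of unlabeled covariates. For four taxa we determine this remainder up to logarithms (Theorem 2.1 and Proposition 2.1).
- **The optimal distribution-free exponent.** For bounded responses and candidates, the best guarantee is a power of the oracle risk. The power is $2/3,\,4/7,\,8/15,\ldots$ for $4,5,6,\ldots$ taxa (Theorem 3.2).
- **An optimal selection rule.** Scoring each candidate after contracting its short edges attains this power. The rule does not need to know the oracle risk (Theorem 3.1).

## 2 Selection Between Kernel Ridge Fits

### 2.1 Response Space and Regression Model

Let $(\mathcal Y_k,d)$ be the BHV space of unrooted trees on $k\ge4$ taxa with fixed pendant lengths. A tree is a set of at most $D=k-3$ compatible splits, or internal edges, with positive lengths. Write $o$ for the star tree, $|y|=d(y,o)$, and $\mathbb B=\{y:|y|\le1\}$. Responses take values in $\mathbb B$ throughout.

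The regression function $m_\oplus(x)$ minimizes $y\mapsto\mathbb E[d^2(y,Y)\mid X=x]$. For a predictor $g$, define the *risk* and the *excess loss* by
$$\mathfrak R(g)=\int d^2(g,m_\oplus)\,d\mathbb P_X,\qquad \mathfrak E(g)=\int\{d^2(g(x),v)-d^2(m_\oplus(x),v)\}\,d\mathbb P(x,v).$$
The rates of Seo et al. (2026) concern $\mathfrak R$, while validation estimates differences of $\mathfrak E$. The two agree in a closed convex subset of a Hilbert space. For $\mathbb B$-valued predictors in tree space,
$$\mathfrak R(g)\le\mathfrak E(g)\le4\sqrt{\mathfrak R(g)}.\tag{1}$$

### 2.2 Regularity Conditions

We use the Fourier kernel of Seo et al. (2026, Example B.1), which satisfies their conditions (K1), (K2), (K4) and (K5). The covariate is uniform on $\mathbb R/2\pi\mathbb Z$, and
$$\kappa(x,x')=1+\sum_{j\ge1}j^{-q}\phi_j(x)\phi_j(x'),\qquad \phi_{2l-1}=\sqrt2\cos(lx),\quad \phi_{2l}=\sqrt2\sin(lx).$$
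Fix $0<r\le1$ with $a:=qr>1$, and put $\|f\|_{(a)}^2=\sum_{j\ge1}j^a(\int f\phi_j\,d\mathbb P_X)^2$.

For $z$ in the range of $m_\oplus$ and $y\ne z$, the normalized contrast is
$$\psi_{z,y}(v)=\frac{d^2(y,v)-d^2(z,v)}{d(y,z)}-d(y,z).$$
Their source and noise conditions take the following form.

**(R1)** *For all such $z,y$, the function $x\mapsto\mathbb E[\psi_{z,y}(Y)\mid X=x]$ has $\|\cdot\|_{(a)}$-seminorm at most $B$.*

**(R2)** *For all finite sequences $x_i$, real weights $w_i$, and independent $Y_i\sim\mathbb P_{Y\mid X=x_i}$,*
$$\Big\|\sup_{z,y}\Big|\sum_iw_i\{\psi_{z,y}(Y_i)-\mathbb E\psi_{z,y}(Y_i)\}\Big|\Big\|_{L^2}\le C_M\|w\|_2.$$

Let $\mathcal P_k(a,B)$ be the set of laws with this design and $Y\in\mathbb B$ that satisfy (R1). Their conditions (M1)–(M3) hold automatically, with quadratic curvature.

### 2.3 Endpoint Fits

We observe $N\ge n$ covariates, of which $n$ are labeled, and a separate validation sample of $n$ labeled pairs. The rank-one fit with ridge $\xi$ minimizes
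$$y\mapsto\frac1n\sum_{i=1}^n\Big\{1+\frac{\mathbf q(X_i)\mathbf q(x)}{n^{-1}\sum_{l=1}^n\mathbf q(X_l)^2+\xi}\Big\}d^2(y,Y_i).\tag{2}$$
Here $\mathbf q$ is the leading kernel principal component, with unit RKHS norm, recentered over the $n$ labeled training covariates. KRFR learns this component from those $n$ covariates. SS-KRFR learns it from all $N$.

Let $\widehat m^{\rm L}$ be KRFR with $\xi=1/n$, and let $\widehat m^{\rm N}$ be SS-KRFR with $\xi=1$.

### 2.4 Selection Error Bounds

**Theorem 2.1.** *Fix $k\ge4$, $a=qr>1$ and $B>0$. There is $c>0$ with the following property. Let $N=N_n\ge n$ and $1\le K_n\le n^{1/(4a+4)}$. For all sufficiently large $n$ and every estimator $\widehat m$ based on all the data, some law in $\mathcal P_k(a,B)$ satisfies (R2) with $C_M=6$ and*
$$\mathbb P\Big\{\mathfrak R(\widehat m)\ge K_n\min\{\mathfrak R(\widehat m^{\rm L}),\mathfrak R(\widehat m^{\rm N})\}+\frac{c\,n^{-a/(a+1)}}{K_n^{5/2}\log^5n}\Big\}\ge\frac25.$$

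The estimator is unrestricted, so the theorem covers all three hybrids of Seo et al. (2026) and any refitting. With $K_n$ constant, it rules out every remainder $n^{-b}$ with $b>a/(a+1)$. With $K_n=n^{1/(4a+4)}$, it shows that even this polynomial leading factor does not restore the usual remainder $1/n$.

**Proposition 2.1.** *There is an estimator, using neither endpoint nor any unlabeled covariate, whose expected risk is $O(n^{-a/(a+1)})$ uniformly over $\mathcal P_4(a,B)$.*

For four taxa, the smallest remainder in a constant-factor oracle inequality is therefore $n^{-a/(a+1)}$ up to a factor $\log^5n$. In the worst case, choosing between the two fits is nearly as hard as estimating $m_\oplus$ without them.

## 3 Distribution-Free Selection

We now drop the source condition and condition on the training data. Thus $g_1,\ldots,g_M$ are fixed $\mathbb B$-valued predictors on an arbitrary covariate space, with $M\ge2$. From $n$ validation pairs, form
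$$\widehat{\mathcal L}(g)=\frac1n\sum_{i=1}^nd^2(g(X_i),Y_i).$$
Put $\rho_*=\min_i\mathfrak R(g_i)$.

### 3.1 Ordinary Validation

**Proposition 3.1.**

*(i) A minimizer $\widehat g$ of $\widehat{\mathcal L}$ over the candidates satisfies*
$$\mathbb E\,\mathfrak R(\widehat g)\le2\min_i\mathfrak E(g_i)+\frac{64\log M}n\le8\sqrt{\rho_*}+\frac{64\log M}n.$$

*(ii) For every $k\ge4$ and $0<\rho<1/2$, there are a law and two predictors with risks $\rho$ and $\sqrt{\rho/2}$ such that the worse predictor uniquely minimizes $\mathfrak E$ among all their geodesic interpolations.*

By (ii), PH can lose a square root even when it knows the population validation loss.

**Remark 3.1.** Validation does preserve the worst-case rate of Seo et al. (2026). Let $R(x)$ be the uniform error of their fitted normalized contrasts. Under the assumptions and tuning of their Corollary 2.1, their Theorem C.1 gives $\int R^2\,d\mathbb P_X=O_p(n^{-(a-1)/a})$. The conditional excess loss $\Delta$ of an exact minimizer satisfies $\Delta\le R\,d(\widehat m,m_\oplus)\le R\sqrt\Delta$. Hence $\mathfrak E(\widehat m)$ obeys the same bound, and projection onto $\mathbb B$ cannot increase it. If this projected fit is a candidate, part (i) retains its rate, plus $(\log M)/n$. What fails is comparison with the actual risk of the best candidate.

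### 3.2 Contracted Validation

Put
$$\gamma=\gamma_k=\frac{2^{k-3}}{2^{k-2}-1}.$$
Let $\ell(w)$ be the shortest internal edge length of $w$, with $\ell(o)=1$. Lemma B.2 shows that the excess loss of a prediction $w$ is at most $8/\ell(w)$ times its squared error. This suggests removing short edges before scoring.

For $\tau>0$ and $u\in\mathbb B$, define $T_\tau u$ as follows. If $2\tau^\gamma>\sqrt\tau$, set $T_\tau u=u$. Otherwise, contract the edges of $u$ one at a time, shortest first, breaking ties in a fixed order. Let $T_\tau u$ be the first tree $w$ in this sequence, possibly $u$ itself, such that
$$\tau+d^2(u,w)\le2\tau^\gamma\ell(w).\tag{3}$$
Lemma B.3 shows that such a tree exists.

With $\tau_j=(j/n)^{1/\gamma}$, choose
$$(\widehat\imath,\widehat\jmath)\in\operatorname*{argmin}_{1\le i\le M,\ 1\le j\le n}\Big\{\widehat{\mathcal L}(T_{\tau_j}\circ g_i)+\frac{33j}n\Big\},$$
and return the original candidate $g_{\widehat\imath}$.

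**Theorem 3.1.** *For every $k\ge4$, every law with $Y\in\mathbb B$, and all $\mathbb B$-valued candidates,*
$$\mathbb E\,\mathfrak R(g_{\widehat\imath})\le388\,\rho_*^{\gamma_k}+\frac{388+128\log M}n.$$

### 3.3 Optimality

Define
$$\mathfrak A_k(\rho,M,n)=\sup_{g_1,\ldots,g_M}\ \inf_{\widehat g}\ \sup_{\mathbb P:\ \rho_*\le\rho}\mathbb E\,\mathfrak R(\widehat g).$$
Here $X$ is uniform on $[0,1]$, and the responses and candidates lie in $\mathbb B$. The procedure $\widehat g$ may output any predictor. It knows $\rho$ and $\mathbb P_X$, so unlabeled data cannot help it.

**Theorem 3.2.** *For $k\ge4$, $0\le\rho\le1$, $M\ge2$ and $n\ge1$,*
$$c_k\Big(\rho^{\gamma_k}+\min\Big\{1,\frac{\log M}n\Big\}\Big)\le\mathfrak A_k(\rho,M,n)\le C\Big(\rho^{\gamma_k}+\min\Big\{1,\frac{\log M}n\Big\}\Big),$$
*where $c_k>0$ depends only on $k$ and $C$ is universal. The term $\rho^{\gamma_k}$ is already necessary for two constant candidates.*

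For five taxa, the space used in the simulations of Seo et al. (2026), the optimal exponent is $4/7$. Since $\gamma_k\downarrow1/2$, no exponent above $1/2$ is valid for all Hadamard spaces.

## 4 Discussion

For tree responses, the PH bound by the worse endpoint cannot be replaced by a bound by the better endpoint with a parametric remainder. Three weaker guarantees remain available for bounded responses and candidates: an oracle inequality for the excess loss, the worst-case polynomial rate, and the power bound of Theorem 3.1.

Theorem 2.1 concerns one pair of independently tuned rank-one fits. It does not exclude a better comparison between two fits that share the balanced tuning. We have not determined its sharp logarithmic factor, and we prove a matching upper bound only for four taxa. The hard laws of Theorem 3.2 oscillate rapidly in the covariate, so its exponent is a distribution-free statement.

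## References

Barden, D., Le, H. and Owen, M. (2018). Limiting behaviour of Fréchet means in the space of phylogenetic trees. *Ann. Inst. Statist. Math.* 70.

Billera, L., Holmes, S. and Vogtmann, K. (2001). Geometry of the space of phylogenetic trees. *Adv. Appl. Math.* 27.

Bunea, F., Tsybakov, A. and Wegkamp, M. (2007). Aggregation for Gaussian regression. *Ann. Statist.* 35.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Hotz, T. et al. (2013). Sticky central limit theorems on open books. *Ann. Appl. Probab.* 23.

Hundrieser, S., Eltzner, B. and Huckemann, S. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

Im, C. J. and Kurisu, D. (2026). Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

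Kurisu, D. and Otsu, T. (2025). Model averaging for global Fréchet regression. *J. Multivariate Anal.*

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

McCormack, A. and Hoff, P. (2022). The Stein effect for Fréchet means. *Ann. Statist.* 50.

Ohta, S. (2012). Barycenters in Alexandrov spaces of curvature bounded below. *Adv. Geom.* 12.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Seo, J., Kim, K. and Kim, J. (2026). Semi-supervised kernel ridge Fréchet regression. arXiv:2610.05388.

Sturm, K.-T. (2002). Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature. *Ann. Probab.* 30.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

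Tsybakov, A. (2003). Optimal rates of aggregation. *Proc. COLT.*

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Yan, X., Zhang, X. and Zhao, P. (2023). Frequentist model averaging for global Fréchet regression. arXiv:2309.01691.

# Supplementary Materials

## Overview

Section A collects the facts about tree space that we use. Section B proves five lemmas. Section C derives the results of the main text from them.

## A Preliminaries

**Barycenters.** The space $\mathcal Y_k$ is a Hadamard space and a Euclidean cone with apex $o$ (Billera et al., 2001). For a law $P$ on $\mathbb B$, the function $F_P(y)=\int d^2(y,v)\,dP(v)$ has a unique minimizer $b(P)\in\mathbb B$, and
$$\Delta_P(y):=F_P(y)-F_P(b(P))\ge d^2(y,b(P))$$
(Sturm, 2003). For $y,z,v\in\mathbb B$ we also have
$$|d^2(y,v)-d^2(z,v)|\le4d(y,z).\tag{4}$$
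Together these give (1).

**Subspaces.** Two splits are incompatible when all four intersections of their sides are nonempty. Let $y_e$ be the length of the split $e$ in $y$, or zero if it is absent. The map $y\mapsto y_e$ is 1-Lipschitz.

For a set $\Sigma$ of splits, let $\mathcal Y(\Sigma)$ consist of the trees that use only splits in $\Sigma$. Deleting all other splits retracts $\mathcal Y_k$ onto $\mathcal Y(\Sigma)$ and increases the length of no path. Hence the path metric of $\mathcal Y(\Sigma)$ agrees with $d$, and a law on $\mathcal Y(\Sigma)$ has its barycenter there.

**Inner products.** Put $\langle y,v\rangle=\{|y|^2+|v|^2-d^2(y,v)\}/2$. By the cone structure, this is positively homogeneous in each argument. Identify a split $e$ with the tree whose only internal edge is $e$, of length one. We use three facts.

**(G1)** $\langle y,e\rangle=y_e-(\sum_{f\text{ incompatible with }e}y_f^2)^{1/2}$.

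If $e$ is compatible with $y$, both trees lie in one orthant. Otherwise, the subspace generated by their splits is a product of two factors. One is the orthant of the splits of $y$ compatible with $e$. The other is the orthant of the remaining splits of $y$, joined at the origin to the ray of $e$. The formula follows in both cases.

**(G2)** If $w=\sum_iw_ie_i$ lies in an orthant, then $\sum_iw_i\langle y,e_i\rangle\le\langle y,w\rangle$ for all $y$.

Indeed, the CAT(0) inequality makes $d^2(y,\cdot)-|\cdot|^2$ convex on the orthant. Thus $\langle y,\cdot\rangle$ is concave and homogeneous there, and hence superadditive.

**(G3)** If $|v|=|v'|=1$ and $\langle v,v'\rangle=-1$, then $\langle y,v\rangle+\langle y,v'\rangle\le0$ for all $y$.

This is the CAT(0) inequality at the midpoint $o$ of $v$ and $v'$.

**The tripod.** Label the taxa $0,\ldots,k-1$, and name a split by one of its sides. The splits $R_1=\{0,1\}$, $R_2=\{0,2\}$ and $R_3=\{1,2\}$ are pairwise incompatible. They generate a tripod, which is all of $\mathcal Y_4$.

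For a law $P$ on the tripod, put $\mu_l=\int\langle R_l,v\rangle\,dP(v)$. These are the folded means of Hotz et al. (2013). We have $F_P(tR_l)-F_P(o)=t^2-2t\mu_l$, and (G3) gives $\mu_l+\mu_{l'}\le0$ for $l\ne l'$. Therefore
$$b(P)=(\mu_l)_+R_l\qquad\text{for any }l\text{ maximizing }\mu_l.\tag{5}$$

## B Technical Results

### B.1 Moment matching

**Lemma B.1.** *Let $0<p\le1$, let $L\ge1$ be an integer, and put $h=p/(4L^2)$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $L$, such that $\nu_0([h,1])=1$ and $\nu_1(\{0\})\ge1-p$.*

*Proof.* Let $G$ be a polynomial of degree at most $L$. Markov's polynomial inequality gives $\|G'\|_{[0,1]}\le2L^2\|G\|_{[0,1]}$ in the supremum norm. Since $2L^2h\le1/2$, it follows that $\|G\|_{[0,1]}\le2\|G\|_{[h,1]}$. Hence $|G(0)-G(h)|\le p\|G\|_{[h,1]}$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[h,1]$, of total variation at most $p$, with $\int G\,d\sigma=G(0)-G(h)$ for all such $G$. Taking $G=1$ shows that $\sigma_+$ and $\sigma_-$ have equal mass. Normalize $\delta_h+\sigma_+$ and $\delta_0+\sigma_-$ to obtain $\nu_0$ and $\nu_1$. ∎

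### B.2 A reverse variance inequality and edge contraction

The next proof shrinks a law toward its barycenter. Ohta (2012) used this device to obtain variance inequalities under nonnegative curvature.

**Lemma B.2.** *For every law $P$ on $\mathbb B$ and every $w\in\mathbb B$,*
$$\Delta_P(w)\le\frac{8\,d^2(w,b(P))}{\ell(w)}.$$

*Proof.* Write $m=b(P)$ and $\ell=\ell(w)\le1$. If $d(w,m)\ge\ell/2$, the claim follows from (4). Assume that $d(w,m)<\ell/2$.

Put $\lambda=\ell/4$. For $v\in\mathbb B$, let $v'$ be the point at fraction $\lambda$ along the geodesic from $m$ to $v$. Let $P'$ be the law of $v'$ when $v\sim P$. The triangle and Cauchy–Schwarz inequalities give
$$d^2(y,v)\le\frac{d^2(y,v')}\lambda+\frac{d^2(v',v)}{1-\lambda},$$
with equality at $y=m$. Thus, for all $y$,
$$0\le\Delta_P(y)\le\lambda^{-1}\{F_{P'}(y)-F_{P'}(m)\}.\tag{6}$$
In particular, $m$ minimizes $F_{P'}$.

Let $I$ be the set of splits of $w$. Let $\Sigma$ be the set of other splits compatible with all of $I$. The tree $m$ and every $v'$ are at distance less than $\ell$ from $w$, so they contain all splits in $I$. They therefore lie in
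$$\mathcal Y(I\cup\Sigma)=\mathbb R_+^I\times\mathcal Y(\Sigma).$$
In this product write $w=(w_I,o)$ and $m=(m_I,m_\Sigma)$. Define
$$y_t=(w_I+t(m_I-w_I),\ t\,m_\Sigma),\qquad0\le t\le2.$$
The first coordinates remain positive because $d(w,m)<\ell/2$.

By homogeneity, each $d^2(y_t,v')$ is a quadratic polynomial in $t$ with leading coefficient $d^2(w,m)$. The same holds for $F_{P'}(y_t)$, which is minimized at the interior point $t=1$. Hence $F_{P'}(w)-F_{P'}(m)=d^2(w,m)$. Substituting into (6) proves the claim. ∎

**Lemma B.3.** *The map $T_\tau$ is well defined. For all $\tau>0$, $u\in\mathbb B$ and laws $P$ on $\mathbb B$,*
$$d^2(u,T_\tau u)\le2\tau^\gamma,\qquad\Delta_P(T_\tau u)\le32\,\tau^\gamma\Big\{1+\frac{d^2(u,b(P))}\tau\Big\}.$$

*Proof.* Write $\varepsilon=d(u,b(P))$ and $G=2\tau^\gamma$. If $G>\sqrt\tau$, then $T_\tau u=u$ and
$$\Delta_P(u)\le4\varepsilon\le2\sqrt\tau(1+\varepsilon^2/\tau)\le2G(1+\varepsilon^2/\tau).$$

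Now let $G\le\sqrt\tau$. Let $\ell_1\le\cdots\le\ell_J$ be the edge lengths of $u$, where $J\le D$, and put $\ell_{J+1}=1$. Set
$$t_j=G^{-2}\Big(\tau+\sum_{i\le j}\ell_i^2\Big)\ge1.$$
Suppose that (3) fails at every stage, so that $\ell_{j+1}<Gt_j$ for $0\le j\le J$. Then $t_{j+1}\le t_j+t_j^2\le2t_j^2$ for $j<J$. Since $(2\gamma-1)2^D=\gamma$,
$$2t_J\le(2t_0)^{2^J}\le(4t_0)^{2^D}=\tau^{(1-2\gamma)2^D}=\tau^{-\gamma}.$$
This gives $1=\ell_{J+1}<Gt_J\le1$, a contradiction.

Hence $w=T_\tau u$ exists, and (3) gives $d^2(u,w)\le G$. By Lemma B.2 and (3),
$$\Delta_P(w)\le\frac{16\{\varepsilon^2+d^2(u,w)\}}{\ell(w)}\le16\Big(1+\frac{\varepsilon^2}\tau\Big)\frac{\tau+d^2(u,w)}{\ell(w)}\le16G\Big(1+\frac{\varepsilon^2}\tau\Big).\qquad∎$$

### B.3 A validation inequality

The following is the usual exponential-moment argument.

**Lemma B.4.** *Let $(g_j)$ be a finite family of $\mathbb B$-valued predictors, with weights $\pi_j>0$ such that $\sum_j\pi_j\le1$. Every data-dependent index $\widehat\jmath$ satisfies*
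$$\tfrac12\mathbb E\,\mathfrak E(g_{\widehat\jmath})\le\mathbb E\Big[\widehat{\mathcal L}(g_{\widehat\jmath})-\widehat{\mathcal L}(m_\oplus)+\frac{32}n\log\frac1{\pi_{\widehat\jmath}}\Big].$$

*Proof.* Put $Z_j=d^2(g_j(X),Y)-d^2(m_\oplus(X),Y)$. Then $|Z_j|\le4$ and $\mathbb EZ_j=\mathfrak E(g_j)$. By (4) and (1), $\mathbb EZ_j^2\le16\mathfrak E(g_j)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\mathbb Ee^{-Z_j/32}\le e^{-\mathfrak E(g_j)/64}$. Thus the variables
$$U_j=\frac n{32}\Big\{\tfrac12\mathfrak E(g_j)-\widehat{\mathcal L}(g_j)+\widehat{\mathcal L}(m_\oplus)\Big\}+\log\pi_j$$
satisfy $\mathbb E\sum_je^{U_j}\le1$. Jensen's inequality gives $\mathbb EU_{\widehat\jmath}\le0$. ∎

### B.4 An extremal failure of the tower rule

**Lemma B.5.** *For each $k\ge4$ there are $c_k,\rho_k>0$ with the following property. For $0<\rho\le\rho_k$, there are laws $P,P'$ on $\mathbb B$ and $p\in(0,1/2]$ such that*
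$$p\,d^2(b(P),b(P'))=\rho,\qquad d^2\big(b(P),\,b((1-p)P+pP')\big)\ge c_k\rho^{\gamma_k}.$$

*Proof.* We construct a tree whose edge lengths lie on widely separated scales. Each edge survives in the barycenter only while the next shorter one does. A rare perturbation removes the shortest edge, and the others then disappear as well.

**1. Splits.** For $1\le j\le D$, put $e_j=\{0,\ldots,j\}$ and $f_j=\{1,\ldots,j+1\}$. Also put $e_0=\{0,2\}$. Among these splits, the incompatible pairs are exactly $(e_0,e_1)$ and the pairs $(e_i,f_j)$ with $0\le i\le j$.

**2. Laws.** Fix $p\in(0,1/2]$ and $c=1/(8D)$. Define
$$\theta_1=\frac{cp}2,\qquad\theta_i=\frac{c\,\theta_{i-1}^2}{16}\quad(2\le i\le D),\qquad u_i=\prod_{j=i}^D\theta_j.$$
Let $u=\sum_{i=1}^Du_ie_i$ and $u'=u-u_1e_1$. For $w\in\{u,u'\}$, write $w_{\le j}=\sum_{i=1}^jw_ie_i$ and define the measure
$$\Lambda_w=\sum_{i=1}^Dw_i\delta_{e_i}+c\sum_{j=2}^D\Big(\delta_{f_j}+\sum_{i=1}^j\frac{w_i}{|w_{\le j}|}\delta_{e_i}\Big).$$
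We have $w_i\le\theta_i$, and $w_i/|w_{\le j}|\le u_i/u_j\le\theta_i$ for $j>i$. Hence
$$\Lambda_w(e_1)\le2\theta_1,\qquad\Lambda_w(e_i)\le\frac{c\,w_i}{|w_{\le i}|}+2\theta_i\quad(i\ge2).\tag{7}$$
In particular, the total mass of $\Lambda_w$, plus $2c$, is at most $3Dc<1$. Obtain $P$ from $\Lambda_u$, and $P'$ from $\Lambda_{u'}+c\delta_{e_0}+c\delta_{f_1}$, by placing the missing mass at $o$.

**3. Their barycenters.** Put $s_j=w_{\le j}/|w_{\le j}|$ for $j\ge2$. By (G1), $\langle s_j,f_j\rangle=-1$. Facts (G2) and (G3) then give, for every tree $y$,
$$\int\langle y,v\rangle\,d\Lambda_w(v)\le\langle y,w\rangle+c\sum_{j=2}^D\{\langle y,f_j\rangle+\langle y,s_j\rangle\}\le\langle y,w\rangle.$$
Equality holds at $y=w$ by (G1). Similarly, $\langle y,e_0\rangle+\langle y,f_1\rangle\le0$, with equality at $y=u'$.

Up to an additive constant, $F_P(y)$ is therefore at least $d^2(y,u)$, with equality at $u$. The same holds for $P'$ and $u'$. Thus $b(P)=u$ and $b(P')=u'$.

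**4. The barycenter of the mixture.** Put $\bar P=(1-p)P+pP'$. For $i\ge2$,
$$1-\frac{u_i}{|u_{\le i}|}\ge1-(1+\theta_{i-1}^2)^{-1/2}\ge\frac{\theta_{i-1}^2}4.$$
By (7) and $p\le1/2$,
$$\bar P(e_i)\le c-\frac{c\,\theta_{i-1}^2}8+2\theta_i=c=\bar P(f_i)\qquad(i\ge2).$$
Moreover, $\bar P(e_0)$ and $\bar P(e_1)$ are at most $cp=\bar P(f_1)$.

The barycenter $z=b(\bar P)$ uses only the splits of Step 1. Suppose that it contains some $e_j$. Take the smallest such $j\ge0$, and let $t>0$ be the length of $e_j$. Put $j'=\max\{j,1\}$. By Step 1, $e_j$ is the only split of $z$ incompatible with $f_{j'}$.

Let $z^-$ be $z$ with $e_j$ deleted. By (G1), the difference $\langle z,v\rangle-\langle z^-,v\rangle$ equals $t$ at $v=e_j$ and $-t$ at $v=f_{j'}$. It is nonpositive at every other atom of $\bar P$. Hence
$$F_{\bar P}(z)-F_{\bar P}(z^-)\ge t^2+2t\{\bar P(f_{j'})-\bar P(e_j)\}>0,$$
a contradiction. So $z$ contains no $e_j$, and $d(u,z)\ge u_D$.

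**5. Exponents.** Each $\theta_i$ equals $p^{2^{i-1}}$ times a positive constant depending only on $i$ and $k$. Therefore
$$p\,d^2(u,u')=pu_1^2=A_k\,p^{2^{D+1}-1},\qquad u_D^2=A_k'\,p^{2^D},$$
with $A_k,A_k'>0$. Choose $p$ so that the first quantity equals $\rho$. ∎

## C Proofs of the Main Results

### Proof of Theorem 2.1

**1. The hard laws.** For $|\mu|\le1/2$, let $Q_\mu$ assign the probabilities
$$\frac{1+\mu}2,\qquad\frac{1-\mu}4,\qquad\frac{1-\mu}4$$
to $R_1,R_2,R_3$. By (5), $b(Q_\mu)=\mu_+R_1$.

Set
$$S=\lceil n^{1/(a+1)}\rceil,\qquad A=c_0S^{-a/2},\qquad L=\lceil\log n\rceil,\qquad p=\frac1{1400K_n},$$
where $c_0\in(0,1/100]$ is chosen in Step 2. Take $h,\nu_0,\nu_1$ from Lemma B.1, and let $\bar\alpha$ be the common mean of $\nu_0$ and $\nu_1$.

Fix a smooth function $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Let $\chi_j$ be the periodization of $\chi(Sx/2\pi-j)$, for $1\le j\le S$. These functions sum to one, at most two are nonzero at any point, and $\int\chi_j\,d\mathbb P_X=1/S$.

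Fix also a smooth $\pi$-periodic function $\omega$ with mean one and $0\le\omega\le3$ that vanishes on $[-\pi/4,\pi/4]$. For $\alpha\in[0,1]^S$, define
$$H(x)=h-16(1-\cos x),\qquad\mu_\alpha(x)=A\Big\{H(x)+\bar\alpha\,\omega(x)-\sum_j\alpha_j\chi_j(x)\Big\}.$$
Then $|\mu_\alpha|\le37A<1/2$. Let $Y\mid X=x$ have law $Q_{\mu_\alpha(x)}$. For $\iota\in\{0,1\}$, let $\mathbf P_\iota$ be the joint law of $\alpha\sim\nu_\iota^{\otimes S}$ and the data.

**2. Conditions (R1) and (R2).** Fix an integer $l\ge a/2$. The function $\mu_\alpha/A$ is uniformly bounded, and its $l$th derivative is uniformly $O(S^l)$. Parseval's identity and the inequality $j^a\le S^a\{1+(j/S)^{2l}\}$ give
$$\|\mu_\alpha\|_{(a)}\le C_1AS^{a/2}=C_1c_0,$$
where $C_1$ depends only on $a$.

The triangle inequality gives $|\psi_{z,y}(v)|\le2d(z,v)\le4$ for $z,v\in\mathbb B$. Each conditional contrast is thus a constant plus a multiple of $\mu_\alpha$, with coefficient at most $4$ in absolute value. Choosing $c_0\le B/(4C_1)$ gives (R1).

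The supremum in (R2) is at most
$$4\sum_{l=1}^3\Big|\sum_iw_i\{\mathbf 1(Y_i=R_l)-\mathbb P(Y_i=R_l)\}\Big|,$$
whose $L^2$ norm is at most $6\|w\|_2$.

**3. The regression functions.** Outside $[-\pi/4,\pi/4]$ we have $H+\bar\alpha\omega<0$. Inside this interval, $\omega=0$. Consequently, everywhere on the circle,
$$m_\oplus=A\Big(H-\sum_j\alpha_j\chi_j\Big)_+R_1.$$
Under $\mathbf P_0$, every $\alpha_j$ is at least $h\ge H$, so $m_\oplus\equiv o$.

Put $u=AH_+R_1$ and $V=\int|u|^2\,d\mathbb P_X$. Under $\mathbf P_1$, the point $m_\oplus(x)$ lies between $o$ and $u(x)$, and it equals $u(x)$ with probability at least $1-2p$. The prior mean of $\mathfrak R(u)$ is thus at most $2pV$, and
$$\mathbf P_1\{\mathfrak R(u)\le20pV\}\ge0.9.\tag{8}$$
Since $H\ge h/2$ for $|x|\le\sqrt h/4$,
$$V\ge\frac{A^2h^{5/2}}{16\pi}\ge\frac{c'\,n^{-a/(a+1)}}{K_n^{5/2}\log^5n}\tag{9}$$
for some $c'=c'(a,B)>0$. The upper bound on $K_n$ now implies $npV\to\infty$.

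**4. The endpoint fits.** All orders in this step hold under both $\mathbf P_0$ and $\mathbf P_1$, uniformly in $x$.

The kernel is bounded, so both empirical covariance operators are within $O_p(n^{-1/2})$ of the population operator. The latter has leading eigenvalue $1$, with eigenfunction $\phi_1$ and gap $1-2^{-q}$. By the Davis–Kahan theorem and the reproducing property, $\mathbf q=\pm\phi_1+O_p(n^{-1/2})$ for either fit. The braces in (2) therefore equal
$$1+\frac{\phi_1(X_i)\phi_1(x)}{1+\xi}+O_p(n^{-1/2}),$$
uniformly in $i$ as well.

By Chebyshev's inequality, the total weights that (2) places on $R_1,R_2,R_3$ are within $O_p(n^{-1/2})$ of the probabilities of $Q_{\mu^\xi(x)}$, where
$$\mu^\xi(x)=\int\mu_\alpha\,d\mathbb P_X+\frac{\phi_1(x)}{1+\xi}\int\mu_\alpha\phi_1\,d\mathbb P_X.$$
Each of the two integrals has prior variance at most $2A^2/S\le1/n$. The prior mean of $\mu_\alpha$ is $A\{H+\bar\alpha(\omega-1)\}$, and $\omega-1$ is orthogonal to $1$ and $\phi_1$. Hence
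$$\mu^\xi(x)=A\Big\{h-16+\frac{16\cos x}{1+\xi}\Big\}+O_p(n^{-1/2}).$$

The three weights sum to one and converge uniformly in probability to $(1/2,1/4,1/4)$. With probability tending to one, (2) is therefore the Fréchet function of a probability law at every $x$, and (5) gives its minimizer.

For $\xi=1/n$ we have $\mu^\xi=AH+O_p(n^{-1/2})$. For $\xi=1$ we have $\mu^\xi\le-7A+O_p(n^{-1/2})$, and $A\sqrt n\to\infty$. It follows that
$$\sup_xd(\widehat m^{\rm L}(x),u(x))=O_p(n^{-1/2}),\qquad\mathbf P_\iota\{\widehat m^{\rm N}\equiv o\}\to1.\tag{10}$$

**5. The two priors are indistinguishable.** The unlabeled covariates are independent of $\alpha$ and of the labeled pairs, so we may omit them. Attach to each of the $2n$ labeled observations an index $J$ with $\mathbb P(J=j\mid X)=\chi_j(X)$. Given $(X,J)$, draw $Y$ from $Q_{A\{H(X)+\bar\alpha\omega(X)-\alpha_J\}}$.

Because $Q_\mu$ is affine in $\mu$, discarding the indices recovers our model. Revealing them can only increase the total variation distance.

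Condition on all covariates and indices, whose law does not depend on $\alpha$. The groups of responses with different indices are then independent. Suppose that group $j$ has $n_j$ members. Relative to $\alpha_j=0$, its likelihood ratio is $\prod_{i=1}^{n_j}(1+\alpha_jW_i)$. Under this reference law the $W_i$ are independent and centered. If $Q_{\mu_i}$ is the reference law of the $i$th response, then $\mathbb EW_i^2=A^2/(1-\mu_i^2)\le2A^2$.

Expand the product and integrate it against $\nu_1-\nu_0$. Terms of degree at most $L$ vanish. The remaining monomials in the $W_i$ are orthogonal and have coefficients of absolute value at most one. The conditional total variation distance $\mathrm{TV}_j$ for group $j$ thus satisfies
$$\mathrm{TV}_j^2\le\sum_{l>L}\binom{n_j}l(2A^2)^l.$$
Since $n_j\sim\mathrm{Bin}(2n,1/S)$, we have $\mathbb E\binom{n_j}l\le(2n/S)^l/l!$. Also $4nA^2/S\le1$. Therefore $\mathbb E\,\mathrm{TV}_j^2\le\sum_{l>L}1/l!\le1/L!$.

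Summing over the groups, the two laws of the data are within total variation distance $S/\sqrt{L!}$, which tends to zero.

**6. Conclusion.** Define the events
$$\mathcal G=\Big\{\int|\widehat m|^2\,d\mathbb P_X\ge\frac V4\Big\},\qquad\mathcal B=\Big\{\mathfrak R(\widehat m)\ge K_n\min\{\mathfrak R(\widehat m^{\rm L}),\mathfrak R(\widehat m^{\rm N})\}+\frac V{32}\Big\}.$$
Under $\mathbf P_0$ we have $m_\oplus\equiv o$. By (10), $\mathfrak R(\widehat m^{\rm N})=0$ with probability tending to one. Hence $\mathbf P_0(\mathcal B)\ge\mathbf P_0(\mathcal G)-o(1)$.

Under $\mathbf P_1$, combine (8), (10) and $npV\to\infty$. With probability at least $0.9-o(1)$,
$$\mathfrak R(u)\le20pV,\qquad K_n\mathfrak R(\widehat m^{\rm L})\le41K_npV\le V/32.$$
On the intersection of this event with $\mathcal G^c$, the triangle inequality gives
$$\sqrt{\mathfrak R(\widehat m)}\ge\sqrt V/2-\sqrt{20pV}\ge\sqrt V/4.$$
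Thus $\mathbf P_1(\mathcal B)\ge\mathbf P_1(\mathcal G^c)-0.1-o(1)$.

The event $\mathcal G$ depends only on the data. Step 5 therefore yields $\mathbf P_0(\mathcal B)+\mathbf P_1(\mathcal B)\ge0.9-o(1)$, where the error term does not depend on $\widehat m$. For large $n$, some fixed $\alpha$ gives $\mathcal B$ probability at least $2/5$. The bound (9) completes the proof. ∎

### Proof of Proposition 2.1

Write $F_x$ for the conditional Fréchet function. Put
$$\mu_l(x)=\mathbb E[\langle R_l,Y\rangle\mid X=x]=\tfrac12\{1-F_x(R_l)+F_x(o)\}.$$
Fix $z$ in the range of $m_\oplus$. By (R1), the function $x\mapsto F_x(y)-F_x(z)$ has seminorm at most $B\,d(y,z)$. Applying this at $y=R_l$ and $y=o$ gives $\|\mu_l\|_{(a)}\le3B/2$.

With $\phi_0=1$ and $S=\lceil n^{1/(a+1)}\rceil$, define
$$\widehat\mu_l=\sum_{j=0}^S\phi_j\cdot\frac1n\sum_{i=1}^n\phi_j(X_i)\langle R_l,Y_i\rangle.$$
Each coefficient is unbiased and has variance at most $1/n$. Hence
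$$\mathbb E\int(\widehat\mu_l-\mu_l)^2\,d\mathbb P_X\le\frac{S+1}n+\frac94B^2S^{-a}.$$

At each $x$, let $l$ maximize $\widehat\mu_l$ and set $\widehat m=(\widehat\mu_l)_+R_l$. We claim that $d(\widehat m,m_\oplus)\le\max_i|\widehat\mu_i-\mu_i|$. This follows directly from (5) when the two points lie on a common ray. Otherwise $m_\oplus=\mu_{l'}R_{l'}$ with $l'\ne l$, and
$$d(\widehat m,m_\oplus)=\widehat\mu_l+\mu_{l'}\le\widehat\mu_l-\mu_l.$$
Squaring and integrating proves the proposition. ∎

### Proof of Proposition 3.1

For (i), apply Lemma B.4 with $\pi_j=1/M$, and then use the minimizing property and (1).

For (ii), put $\varepsilon=\sqrt{2\rho}$ and let $X$ be uniform on $\{0,1\}$. Given $X=0$, let $Y$ be uniform on $\{R_2,R_3\}$. Given $X=1$, let $Y=o$. Then $m_\oplus\equiv o$. Define
$$g_\eta(0)=(1-\eta)\varepsilon R_1,\qquad g_\eta(1)=\eta\sqrt\varepsilon R_1,\qquad0\le\eta\le1.$$
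These are the geodesic interpolations between $g_0$ and $g_1$, whose risks are $\rho$ and $\sqrt{\rho/2}$. Moreover,
$$2\mathfrak E(g_\eta)=(1-\eta)^2\varepsilon^2+2(1-\eta)\varepsilon+\eta^2\varepsilon=\varepsilon+(1-\eta)^2(\varepsilon+\varepsilon^2).$$
The unique minimizer is $\eta=1$. ∎

### Proof of Theorem 3.1

Risks are at most $4$, so we may assume $\rho_*\le1$. Put $g_{ij}=T_{\tau_j}\circ g_i$, and apply Lemma B.4 with $\pi_{ij}=e^{-j}/M$. By the minimizing property, every fixed pair $(i,j)$ satisfies
$$\mathbb E\Big[\tfrac12\mathfrak E(g_{\widehat\imath\widehat\jmath})+\frac{\widehat\jmath}n\Big]\le\mathfrak E(g_{ij})+\frac{33j+32\log M}n.$$
By Lemma B.3 and (1),
$$\mathfrak R(g_{\widehat\imath})\le2\mathfrak R(g_{\widehat\imath\widehat\jmath})+\frac{4\widehat\jmath}n\le4\Big[\tfrac12\mathfrak E(g_{\widehat\imath\widehat\jmath})+\frac{\widehat\jmath}n\Big].$$

Choose $i$ with $\mathfrak R(g_i)=\rho_*$, and take $j=\max\{1,\lceil n\rho_*^\gamma\rceil\}$. Then $\tau_j\ge\rho_*$. Applying Lemma B.3 to each conditional law and integrating gives $\mathfrak E(g_{ij})\le64j/n$. Since $j/n\le\rho_*^\gamma+1/n$, the stated bound follows. ∎

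### Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 and the bound $\mathfrak R(g_i)\le4$. For the lower bound it suffices to treat the two terms separately.

**1. The term $\rho^{\gamma_k}$.** By monotonicity, and after decreasing $c_k$, we may assume $0<\rho\le\rho_k$. Take $P,P',p$ from Lemma B.5, and put $\bar P=(1-p)P+pP'$. Use the constant candidates $u=b(P)$ and $z=b(\bar P)$, repeating them if $M>2$. Write $\varepsilon=d(u,z)$, so that $\varepsilon^2\ge c_k\rho^{\gamma_k}$.

Under the null law, $Y\sim\bar P$ independently of $X$. Then $\mathfrak R(z)=0$.

For the alternatives, divide $[0,1]$ into $J$ equal cells. Regard each cell as a circle, and choose in it an independent, uniformly rotated arc that occupies the fraction $p$. Let the conditional law of $Y$ be $P'$ on these arcs and $P$ elsewhere. For every choice of arcs,
$$\mathfrak R(u)=\rho,\qquad\mathfrak R(z)\ge(1-p)\varepsilon^2\ge\varepsilon^2/2.$$

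Suppose that the $n$ covariates fall in distinct cells. After averaging over the arcs, the responses are then conditionally independent with law $\bar P$. The null law of the data and the averaged alternative law are therefore within total variation distance $n^2/J$.

Let $\mathcal G$ be the event that $\int d^2(\widehat g,z)\,d\mathbb P_X\ge\varepsilon^2/16$. Under the null, $\mathfrak R(\widehat g)\ge\varepsilon^2/16$ on $\mathcal G$. Under every alternative, the triangle inequality gives the same bound on $\mathcal G^c$. With $J=2n^2$, the maximal expected risk is thus at least $\varepsilon^2/64$.

**2. The term $(\log M)/n$.** This is the classical argument on a line. Identify the geodesic from $R_2$ to $R_1$ with $[-1,1]$. Put $J=\lfloor\log_2M\rfloor$ and $\beta^2=\min\{1,J/n\}/16$.

Divide $[0,1]$ into $J$ equal cells. On each cell, let $Y\in\{-1,1\}$ have conditional mean $\beta$ or $-\beta$. Use all $2^J\le M$ resulting regression functions as candidates, so that $\rho_*=0$.

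Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $4n\beta^2/\{J(1-\beta^2)\}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every tree $y$ satisfies $d^2(y,\beta)+d^2(y,-\beta)\ge2\beta^2$. Pairing sign patterns cell by cell, as in Assouad's lemma, shows that the average risk of any procedure is at least $\beta^2/2$. ∎
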